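# On the Hardness of Unsupervised Domain Adaptation: A Short Proof of the Posterior Uncertainty Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Dong, Liu and Mao (2025), which bounds the risk of any domain adaptation learner from below by the Posterior Target Label Uncertainty (PTLU). We prove the theorem, with its original constants and no added assumption, from $\ln z\le z-1$ and one use of the Cauchy–Schwarz inequality. The idea is to charge $t$ bits for a correct prediction and $1/t+\log(k-1)$ bits for a wrong one, where $k$ is the number of labels. The average charge is at least PTLU for every $t>0$. Setting $t=1$ gives the multiclass bound, and optimizing $t$ gives the binary bound.

## 1 Introduction

In unsupervised domain adaptation (UDA), a learner must classify target inputs after seeing labels only on source inputs. The difficulty of this task is often described by a discrepancy between the two domains, such as the $\mathcal H\Delta\mathcal H$ divergence (Ben-David et al., 2010). Dong, Liu and Mao (2025), henceforth DLM, instead place a prior on the ground truth and consider PTLU, the posterior entropy of a target label. Their main theorem (Theorem 2, with its infinite-sample form in Corollary 2) says that large PTLU forces large sample-wise risk.

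The existing proof has two layers. The first is Fano's inequality $U\le H_{\rm b}(e)+e\log(k-1)$, where $U$ is PTLU, $e$ is the risk and $H_{\rm b}$ is the binary entropy. DLM derive it from the chain rule, as in Cover and Thomas (2006). It can also be derived by data processing (see Gerchinovitz et al., 2020), or by the folklore method of applying Gibbs' inequality to an auxiliary distribution on the labels. The second layer, needed for two labels, is

$$H_{\rm b}(a)\le 2\sqrt{a(1-a)},\qquad 0\le a\le 1. \tag{1}$$

DLM use (1) without proof. Lin (1991) proved it by an analysis of derivatives and used it to bound the Bayes error by a squared conditional entropy. Topsøe (2001) sharpened it. Inequality (1) is itself the binary theorem for a one-point target domain, so a complete proof cannot simply quote it.

We replace the two layers by one. We keep the folklore use of Gibbs' inequality, but apply it to the unnormalized weights $2^{-t}$ and $2^{-1/t}$. The resulting bound is affine in the error probability, and $H_{\rm b}$ never appears. The fact needed about the weights, $2^{-t}+2^{-1/t}\le1$, is a known exercise with two calculus solutions in the KTH problem collection. We obtain it in one line by the standard device of applying Cauchy–Schwarz to a power series.

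This paper offers the following.

- A self-contained proof of the PTLU bound, in which one inequality covers binary and multiclass labels, randomized learners, and finite and infinite samples.
- As a separate application, a short proof of a modified form of DLM's bound from empirical PTLU.

Appendix A lists the notation. Appendix B is the entire proof of the main theorem, and Appendix C proves the application.

## 2 Problem Formulation

We use the model of DLM. The input space is $\mathcal X$, the label set $\mathcal Y$ has $k\ge2$ elements, and $\mathcal F$ is the set of measurable classifiers $\mathcal X\to\mathcal Y$. The logarithm $\log$ and the entropy $\mathscr H$ are in base 2.

**Model of Nature.** A prior $\pi$ generates an instance $(p,q,f)$, consisting of a source distribution, a target distribution and a classifier. A finite observation is $s_{m,n}=(\mathbf x_{\rm s},\mathbf x_{\rm t},f(\mathbf x_{\rm s}))$, with $\mathbf x_{\rm s}\sim p^m$ and $\mathbf x_{\rm t}\sim q^n$ independent. The infinite-sample observation is $(p,q,f_p)$, where $f_p$ is $f$ restricted to the support of $p$. We write $s$ for an observation of either kind and $\rho=\rho(\cdot\,|\,s)$ for the posterior of the classifier. The posterior of the label at $x$ is

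$$\rho^{\rm A}(y\,|\,x,s):=\Pr_{f'\sim\rho}\big(f'(x)=y\big).$$

**Model of Learner.** A learner $\mathscr A$ responds to $s$ with a random classifier $g$, whose law is $\nu=\mathscr A(\cdot\,|\,s)$.

**Performance Metrics.** The sample-wise risk and its optimal value are

$$e(\mathscr A;s,q):=\Pr_{(x,f',g)\sim q\otimes\rho\otimes\nu}\big(f'(x)\ne g(x)\big),\qquad e^*(s,q):=\min_{\mathscr A}e(\mathscr A;s,q).$$

The minimum is attained by predicting a most probable label at each $x$.

## 3 Risk Lower Bounds

### 3.1 Bounds from Posterior Target Label Uncertainty

The PTLU of the observation $s$ is

$$U(s,q):=\mathbb E_{x\sim q}\,\mathscr H\big(\rho^{\rm A}(\cdot\,|\,x,s)\big).$$

**Theorem 1** (DLM, Theorem 2 and Corollary 2). *For every learner $\mathscr A$ and every finite or infinite-sample observation $s$ of an instance $(p,q,f)$,*

$$
\begin{aligned}
k>2:\quad& e(\mathscr A;s,q)\ \ge\ \frac{U(s,q)-1}{\log(k-1)},\\
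k=2:\quad& e(\mathscr A;s,q)\ \ge\ \frac{U(s,q)^2}{4}+e^*(s,q)^2 .
\end{aligned}
$$

Appendix B derives both bounds from the inequality

$$U\ \le\ (1-e)\,t+e\Big(\frac1t+\log(k-1)\Big)\qquad\text{for all }t>0. \tag{2}$$

The proof is valid for any three distributions $q,\rho,\nu$. Reading the theorem with natural logarithms only lowers its right-hand sides, so that reading is covered too.

### 3.2 Example and Comparison with Other Proofs

**Example 1.** Let $p$ and $q$ be known point masses at different inputs. Fix the source label, and let the target label have prior $\sigma$. Every observation then has $U=\mathscr H(\sigma)$ and $e^*=1-\max_y\sigma(y)$.

Suppose $\sigma$ gives mass $1/2$ to one label and spreads the rest evenly. Then $e^*=1/2$ and $U=1+\frac12\log(k-1)$, so the optimal learner attains equality in Theorem 1 for every $k$.

Suppose instead that $k=2$ and $\sigma=(a,1-a)$. For the optimal learner, Theorem 1 becomes exactly (1). Thus Appendix B also proves Lin's inequality.

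The table compares the ingredients of complete proofs.

| Task | DLM | Fano via Gibbs, then Lin | This paper |
|---|---|---|---|
| Relate entropy to error | Two chain-rule expansions, conditional independence, conditioning, concavity, maximum entropy | Gibbs' inequality | Gibbs' inequality |
| Obtain the binary bound | Inequality (1), quoted | Separate calculus proof of (1) | One line of Cauchy–Schwarz, then the best $t$ |

At $t=1$ our argument is the familiar auxiliary-distribution proof of the weak Fano inequality, and we claim no novelty for that case. The gain comes from the reciprocal pair $t,1/t$, which lets the same argument yield the binary bound.

### 3.3 Bounds from Empirical Posterior Target Label Uncertainty

This subsection is an application of Theorem 1 and plays no part in its proof. Let $\hat p,\hat q$ be the empirical distributions of $\mathbf x_{\rm s},\mathbf x_{\rm t}$. The empirical PTLU is $\widetilde U:=U(s_{m,n},\hat q)$.

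Theorem 5 of DLM relates $\widetilde U$ to the infinite-sample risk. Its proof uses a contraction theorem of Ghosal et al. (2000) and continuity estimates for entropy. Since Theorem 1 applies directly to $\hat q$, we need only continuity of the risk.

Let $\mathcal X$ be finite and fix $(p,q,f)$. Let $\mathcal F[f_p]$ be the set of classifiers extending $f_p$. Put $K:=|\mathcal F[f_p]|$ and $S:=\pi_{F|P,Q}(\mathcal F[f_p]\,|\,p,q)>0$, and write $h^2(\mu,\mu'):=\frac12\sum(\sqrt\mu-\sqrt{\mu'})^2$. We retain two of DLM's conditions.

**(B1)** There are $C>0$ and positive $\epsilon_i\to0$ with $i\epsilon_i^2\to\infty$ such that $\pi_{PQ}(B_i)\ge\exp(-Ci\epsilon_i^2)$, where

$$B_i:=\Big\{(p',q'):\ h^2(p'\otimes q',p\otimes q)\,\Big\|\frac{p'\otimes q'}{p\otimes q}\Big\|_\infty\le\epsilon_i^2\Big\}.$$

**(B2)** For each $f'$, the probability $\pi_{F|P,Q}(f'\,|\,p',q')$ is $L$-Lipschitz in $p'\otimes q'$ under the total variation distance $d_{\rm TV}$.

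**Theorem 2.** *Assume (B1) and (B2). Put $r:=\min\{m,n\}$ and*

$$\lambda:=\frac{\max\{m,n\}}r,\qquad M:=1+\sqrt{\tfrac C2+9\lambda+2},\qquad \eta:=2\Big(1+\frac{LKM}{S}\Big)\epsilon_r .$$

*There is an $r_0$, depending only on $|\mathcal X|$, $p$, $q$ and $(\epsilon_i)$, such that for $r\ge r_0$, with probability at least $1-\exp(-r\epsilon_r^2)$, every infinite-sample learner satisfies*

$$
\begin{aligned}
k>2:\quad& e\big(\mathscr A;(p,q,f_p),q\big)\ \ge\ \frac{\widetilde U-1}{\log(k-1)}-\eta,\\
k=2:\quad& e\big(\mathscr A;(p,q,f_p),q\big)\ \ge\ \frac{\widetilde U^2}{4}+e^*(s_{m,n},q)^2-\eta .
\end{aligned}
$$

This differs from Theorem 5 of DLM. It needs no packing condition and no lower bound on the posterior label probabilities. On the other hand, it requires $r\ge r_0$, and its error term has a different constant, sits outside the square, and depends on $\lambda$. For a fixed instance, some dependence on $\lambda$ is unavoidable.

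**Example 2.** Let $p_u=(u,1-u,0,0)$ and $q_v=(0,0,v,1-v)$. With probability $1/2$, the prior takes $u$ uniform on $[0,1]$ and $v=1/4$. Otherwise it takes $u=v=1/2$. The classifier is $0$ on the first two inputs and has a common ${\rm Ber}(v)$ value on the last two. At $(p_{1/2},q_{1/4})$, both conditions hold with $\epsilon_i=2i^{-1/4}$ and $C=L=1$, and the optimal infinite-sample risk is $1/4$.

Suppose the first input occurs $j$ times in $\mathbf x_{\rm s}$. The posterior odds of the first component against the second are at most

$$\frac{(3/2)^n\,2^m}{(m+1)\binom mj}.$$

For fixed $n$ and $m\to\infty$, this tends to $0$ in probability, because $2^{-m}\binom mj$ is of order $m^{-1/2}$ in probability. Hence $\widetilde U^2/4+e^*(s_{m,n},q)^2\to1/2$. So no error term that vanishes with $\min\{m,n\}$ alone can be valid.

## 4 Concluding Remarks

Both PTLU bounds follow from the observation that a predictor can be used to describe the true label, at an average cost no smaller than the label's entropy. Choosing reciprocal costs for correct and wrong predictions produces the square in the binary bound directly, with no study of the binary entropy function. The argument uses nothing specific to domain adaptation and applies to any Bayesian classification problem with finitely many labels.

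# Appendix

## A Summary of Notations

| Notation | Description |
|---|---|
| $p,q$ and $\hat p,\hat q$ | Source and target distributions, and their empirical versions |
| $k$ | Number of labels |
| $\rho$, $\rho^{\rm A}$ | Posterior of the classifier, and of the label at an input |
| $\nu$ | Law of the learner's output |
| $e$, $e^*$ | Sample-wise risk and its minimum |
| $U$, $\widetilde U$ | PTLU and empirical PTLU |

## B Proof of Theorem 1

**1. The weights.** Fix $t>0$ and let $c_j:=(\ln2)^j/j!$. By Cauchy–Schwarz,

$$(2^t-1)(2^{1/t}-1)=\Big(\sum_{j\ge1}c_jt^j\Big)\Big(\sum_{j\ge1}c_jt^{-j}\Big)\ge\Big(\sum_{j\ge1}c_j\Big)^2=1 .$$

Expanding and dividing by $2^{t+1/t}$ gives $2^{-t}+2^{-1/t}\le1$.

**2. The affine bound.** Fix an input $x$ and a classifier $g$, and write $\sigma:=\rho^{\rm A}(\cdot\,|\,x,s)$. Put $w(y):=2^{-t}$ if $y=g(x)$, and $w(y):=2^{-1/t}/(k-1)$ otherwise. These weights sum to at most $1$, so $\ln z\le z-1$ gives

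$$\sum_{y:\,\sigma(y)>0}\sigma(y)\ln\frac{w(y)}{\sigma(y)}\le\sum_yw(y)-1\le0 .$$

With $a:=1-\sigma(g(x))$, this says

$$\mathscr H(\sigma)\le\sum_y\sigma(y)\log\frac1{w(y)}=(1-a)\,t+a\Big(\frac1t+\log(k-1)\Big).$$

Average over $(x,g)\sim q\otimes\nu$. The mean of $\mathscr H(\sigma)$ is $U$ and the mean of $a$ is $e$, which proves (2).

**3. The choice of $t$.** If $k>2$, take $t=1$ to get $U\le1+e\log(k-1)$. If $k=2$, then

$$U\le\inf_{t>0}\Big((1-e)\,t+\frac et\Big)=2\sqrt{e(1-e)},$$

including when $e\in\{0,1\}$. Squaring gives $e\ge U^2/4+e^2\ge U^2/4+(e^*)^2$. $\qquad\square$

## C Proof of Theorem 2

The first two steps bound the numerator and denominator of the posterior, following the classical scheme of Schwartz (1965). We use Hoeffding's (1963) inequality: the average of $N$ i.i.d. Bernoulli variables exceeds its mean by at least $\delta\ge0$ with probability at most $\exp(-2N\delta^2)$.

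Write $\epsilon:=\epsilon_r$, $\tau:=r\epsilon^2$ and $\theta:=(p,q)$. For $\theta'=(p',q')$, put

$$d(\theta'):=\max\{d_{\rm TV}(p',p),d_{\rm TV}(q',q)\},\qquad \ell(\theta'):=\frac{p'^m(\mathbf x_{\rm s})\,q'^n(\mathbf x_{\rm t})}{p^m(\mathbf x_{\rm s})\,q^n(\mathbf x_{\rm t})}.$$

Given the inputs alone, the posterior of $\theta'$ is $\Pi:=\ell\,\pi_{PQ}/Z$, where $Z:=\int\ell\,d\pi_{PQ}$. Let $G$ be the event $d(\hat p,\hat q)\le\epsilon$. Hoeffding's inequality and a union bound over subsets of $\mathcal X$ give $\Pr_\theta(G^c)\le2^{|\mathcal X|+1}\exp(-2\tau)$.

**1. The numerator.** Put $\varphi(\theta'):=2r\,(d(\theta')-\epsilon)_+^2$. Apply Hoeffding's inequality to a subset of $\mathcal X$ attaining the distance $d(\theta')$. This gives $\Pr_{\theta'}(G)\le\exp(-\varphi(\theta'))$, and therefore

$$\mathbb E_\theta\Big[\mathbf 1_G\int\exp(\varphi)\,\ell\,d\pi_{PQ}\Big]\le1. \tag{3}$$

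**2. The denominator.** Let $\theta'\in B_r$, $\mu:=p\otimes q$ and $\mu':=p'\otimes q'$. Since $\|\mu'/\mu\|_\infty\ge1$, we have $\sum(\sqrt\mu-\sqrt{\mu'})^2\le2\epsilon^2$. For large $r$, this forces $\sqrt{\mu'}\ge\sqrt\mu/2$ everywhere. Summing over the support of $\mu'$,

$$\sum\frac{\mu^2}{\mu'}=1+\sum\big(\sqrt\mu-\sqrt{\mu'}\big)^2\Big(1+\sqrt{\mu/\mu'}\Big)^2\le1+18\epsilon^2 .$$

The left side is the product of $\sum p^2/p'$ and $\sum q^2/q'$, each of which is at least $1$. Hence

$$\mathbb E_\theta\big[1/\ell(\theta')\big]=\Big(\sum p^2/p'\Big)^m\Big(\sum q^2/q'\Big)^n\le\exp(18\lambda\tau).$$

Cauchy–Schwarz gives $1/Z\le\pi_{PQ}(B_r)^{-2}\int_{B_r}\ell^{-1}d\pi_{PQ}$. By (B1),

$$\mathbb E_\theta[1/Z]\le\exp\big((C+18\lambda)\tau\big). \tag{4}$$

**3. The posteriors are close.** Apply Markov's inequality to (3) and (4), each with the factor $\exp(2\tau)$. For large $r$, the total failure probability, including that of $G$, is at most $(2^{|\mathcal X|+1}+2)\exp(-2\tau)\le\exp(-\tau)$. Outside the failure event, $G$ holds and

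$$\mathbb E_\Pi\exp(\varphi)\le\exp\big((C+18\lambda+4)\tau\big).$$

Jensen's inequality then gives $\mathbb E_\Pi\,d(\theta')\le M\epsilon$.

For large $r$, the number $\epsilon$ is smaller than every positive mass of $p$. On $G$, the source sample therefore covers the support of $p$. The infinite-sample and finite-sample posteriors are then the normalizations, on $\mathcal F[f_p]$, of

$$b(f'):=\pi_{F|P,Q}(f'\,|\,\theta)\qquad\text{and}\qquad b'(f'):=\mathbb E_\Pi\,\pi_{F|P,Q}(f'\,|\,\theta').$$

Since $d_{\rm TV}(p'\otimes q',p\otimes q)\le2d(\theta')$, condition (B2) gives $\|b-b'\|_1\le2LKM\epsilon$. With $S':=\|b'\|_1$, the total variation distance between the two posteriors is at most

$$\frac{\|b-b'\|_1+|S-S'|}{2S}\le\frac{2LKM\epsilon}{S}.$$

If $S'=0$, this bound is at least $1$, so it holds for any version of the posterior.

**4. Applying Theorem 1.** The risk is the probability of a fixed event under $q\otimes\rho\otimes\nu$. Keep the learner's law $\nu$, replace $q$ by $\hat q$, and replace the infinite-sample posterior by $\rho(\cdot\,|\,s_{m,n})$. The risk changes by at most $\epsilon+2LKM\epsilon/S=\eta-\epsilon$.

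The new triple has PTLU equal to $\widetilde U$, so Theorem 1 gives the claim for $k>2$. For $k=2$, the numbers $e^*(s_{m,n},\hat q)$ and $e^*(s_{m,n},q)$ lie in $[0,1/2]$ and differ by at most $\epsilon$. Their squares therefore differ by at most $\epsilon$, which gives the remaining claim. $\qquad\square$
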